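# Hiding in a Non-Gaussian Crowd: Sharp Privacy Guarantees for Exact Distributed Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The GOPA protocol lets a network of users compute the exact average of their private values, which they mask with pairwise canceling Gaussian noise. When the adversary's prior is Gaussian, the fraction of variance it can remove from a private value is known to be a diagonal entry of a resolvent of the graph Laplacian. In this paper, we show that this formula is universal. For all sub-Gaussian priors and many heavy-tailed ones, it gives the loss caused by the best nonlinear attack up to a factor $1+O(\sigma_X/\sigma_\delta)$, where $\sigma_X^2$ and $\sigma_\delta^2$ are the variances of the data and of the noise. The bound holds uniformly over connected graphs and over users, and its rate is optimal. Furthermore, we prove a resolvent bound for arbitrary priors and arbitrary symmetric noise, in which the Gaussian model attains equality.

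## 1 Introduction

Many learning tasks access personal data only through averages. Dellenbach, Bellet and Ramon (2018) introduced GOPA to compute such averages without a trusted party. Each pair of neighboring users draws a noise term, which one adds to her value and the other subtracts from his. Their main theorem gives the posterior variance of each private value for a coalition of malicious users. Its proof is a Gaussian conditioning argument, so it does not cover votes, ratings, counts or incomes. The authors expect, in a footnote, that similar results hold for other families of priors. For a non-Gaussian prior, however, their formula only measures the success of linear attacks, and we will see that it can be far too optimistic.

In this paper, our goal is to determine the privacy of the unmodified protocol under general priors. We prove that the true variance loss lies between the Gaussian value and $1+C\sqrt r$ times that value, provided $r$ is below a threshold. Here $r\le\sigma_X^2/\sigma_\delta^2$ is the largest effective resistance of an edge. Both $C$ and the threshold depend only on the prior, so the required noise does not grow with the network. For bounded data, the upper bound protects every function of a private value. We then show that the rate $\sqrt r$ is optimal, and that neither the condition on the noise nor the one on the prior can be dropped. Finally, we treat arbitrary symmetric noise by reducing any network to a network of two users. Both of our theorems contain the original one as a special case.

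Section 2 presents the setting and Section 3 reviews earlier work. Section 4 states and discusses the main result, and Section 5 deals with general noise. All proofs are in the supplementary material.

## 2 Preliminaries

Users are the nodes of a simple undirected graph $G=(U,E)$, and user $u$ holds a value $X_u\in\mathbb R$. In GOPA, each edge $(u,v)$ draws an independent noise term $\delta_{u,v}=-\delta_{v,u}$ from a distribution $\mu$. The users then average the masked values $\widetilde X_u=X_u+\sum_{v\in N(u)}\delta_{u,v}$, whose sum equals that of the private values. Except in Section 5, $\mu=\mathcal N(0,\sigma_\delta^2)$ with $\sigma_\delta>0$.

### 2.1 Adversary Model

We keep the model of Dellenbach et al. (2018). Let $G^H=(U^H,E^H)$ be the graph induced by the $h\ge2$ honest users, and let $L^H$ be its Laplacian.

**Assumption 1.** $G^H$ is connected.

Otherwise, our results apply to each component. The adversary knows the graph, all masked values, and all noise terms on edges touching a malicious user. The latter are independent of the honest users' secrets. Once they are subtracted, the view of the adversary is the vector $Y\in\mathbb R^h$ with
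$$Y_u=X_u+\sum_{v\in N(u)\cap U^H}\delta_{u,v}.$$

### 2.2 Privacy Model

As in the original theorem, the honest values are i.i.d. under the adversary's prior. For a function $f$ with $0<\operatorname{var}f(X_u)<\infty$, we define the *variance loss*
$$\epsilon_u(f)=1-\frac{\mathbb E[\operatorname{var}(f(X_u)\mid Y)]}{\operatorname{var}f(X_u)}.$$
Thus the best possible estimator of $f(X_u)$ has mean squared error $(1-\epsilon_u(f))\operatorname{var}f(X_u)$. We write $\epsilon_u$ when $f$ is the identity. For Gaussian priors, $\operatorname{var}(X_u\mid Y)$ is deterministic and $1-\epsilon_u$ is the variance ratio of Dellenbach et al. For other priors some averaging is necessary: if binary values sum to zero, any exact protocol reveals them all.

Let $\sigma_X^2$ be the prior variance, $\alpha=\sigma_\delta^2/\sigma_X^2$, and $\mathbf e_u$ the $u$-th basis vector. We set
$$m_u(a)=\mathbf e_u^\top(I+aL^H)^{-1}\mathbf e_u,\qquad m_u=m_u(\alpha)\ge 1/h .$$
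The theorem of Dellenbach et al. states that $\epsilon_u=m_u$ for Gaussian priors.

We also use the effective resistances $r_{uv}=(\mathbf e_u-\mathbf e_v)^\top(\alpha L^H)^+(\mathbf e_u-\mathbf e_v)$, which form a metric on $U^H$. Their maxima over edges and over all pairs satisfy
$$r=\max_{(u,v)\in E^H}r_{uv}\le\frac1\alpha,\qquad \bar r=\max_{u,v}r_{uv}\le\frac{2}{\alpha\lambda_2(L^H)},$$
where $\lambda_2$ is the second smallest eigenvalue.

## 3 Background and Related Work

### 3.1 Private Decentralized Averaging

Sabater et al. (2022) added independent Gaussian noise to GOPA and proved differential privacy with logarithmically many neighbors per user. Allouah et al. (2024) gave a privacy accountant for arbitrary graphs, also based on a Laplacian resolvent, and Sabater et al. (2026) improved robustness to dropouts. These guarantees need no prior, but the output is no longer the exact average.

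For exact averaging, Gupta et al. (2020) bound the Kullback–Leibler divergence between the views produced by two inputs with the same sum. Ren et al. (2026) characterize differential privacy restricted to such affine sets of inputs. These results compare pairs of inputs and do not identify the variance loss. Our Lemma 3 is a rough variance bound derived from comparisons of this type. Li et al. (2020) measure leakage by mutual information.

Uniform modular masks reveal nothing but the sum (Bonawitz et al., 2017; Gupta et al., 2019), although a single uncanceled mask then destroys the output. They give a first point of comparison.

**Baseline 1.** An adversary who sees only $\sum_{v\in U^H}X_v$ achieves $\epsilon_u=1/h$. Moreover, $\epsilon_u(f)\le1/h$ for every $f$ (Dembo, Kagan and Shepp, 2001).

### 3.2 Estimation with Non-Gaussian Priors

Gaussian signals are the hardest to estimate in Gaussian noise (see Guo et al., 2011). In our setting, this takes the following form.

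**Baseline 2.** Standardize the prior and let $M=(I+\alpha L^H)^{-1}$. Then $\operatorname{cov}(Y)=M^{-1}$ and $\operatorname{cov}(Y,X_u)=\mathbf e_u$. The best linear estimator of $X_u$ is therefore $(MY)_u$, with error $1-m_u$. Hence $\epsilon_u\ge m_u$ for every prior with finite variance.

A privacy guarantee requires the opposite inequality. On a path, the partial sums of $Y$ form a random walk observed in noise, and the near-optimality of Kalman-type filters in such models was studied by Goggin (1992) and Banerjee and Gurvich (2025). We know of no result of this kind for general graphs.

Our proofs use several classical tools: Stein kernels (Stein, 1986), finite-difference information inequalities in the spirit of Chapman and Robbins (1951), and the orthogonal decomposition of Hoeffding and of Efron and Stein (1981), which also underlies Baseline 1. Our Lemma 1 is an instance of the linearized Brascamp–Lieb inequalities (see Courtade, 2024).

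## 4 GOPA with General Priors

### 4.1 Admissible Priors

Let $\xi,\xi'$ be independent draws from the prior, standardized to mean $0$ and variance $1$. A function $\tau$ is a *Stein kernel of step* $\ell\ge0$ if
$$\mathbb E[\xi\,\Phi(\xi)]=\mathbb E\Big[\tau(\xi)\,\frac{\Phi(\xi+\ell)-\Phi(\xi)}{\ell}\Big]\tag{1}$$
for all smooth bounded $\Phi$ with bounded derivative. For $\ell=0$, the quotient means $\Phi'(\xi)$.

**Assumption 2.** One of the following holds:

- (a) $\mathbb E\,e^{c\xi^2}<\infty$ for some $c>0$;
- (b) $\xi$ has a Stein kernel with $\mathbb E[(\tau(\xi)^2+\xi^2)(1+\xi^4)]<\infty$.

Case (a) requires no regularity and includes all bounded priors. Case (b) allows heavier tails. A density $p$ that is positive on an interval and zero elsewhere has the kernel $\tau(x)=\int_x^\infty yp(y)\,dy/p(x)$. A law on consecutive points of a lattice of step $\ell$ has the kernel $\tau(x)=\ell\sum_{y>x}yp(y)/p(x)$. Condition (b) holds whenever $\tau(x)=O(1+x^2)$ and the eighth moment is finite. This covers gamma, Poisson, negative binomial, Laplace and log-normal priors, as well as Student and Pareto priors with tail index above $8$.

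### 4.2 Privacy Guarantees

We can now state our main result.

**Theorem 1 (Universal privacy guarantees).** *Under Assumptions 1 and 2, there are constants $r_0>0$ and $C\ge0$, depending only on the standardized prior, such that if $r\le r_0$ then every honest user $u$ satisfies*
$$0\le\epsilon_u-m_u\le C\Big(\frac1h+\min\{\sqrt r,\bar r\}\Big)\Big(m_u-\frac1h\Big)\le 2C\sqrt r\;m_u .\tag{2}$$
*If the prior has bounded support, the same upper bounds hold for $\epsilon_u(f)-m_u$, with constants that do not depend on $f$. If the prior is Gaussian, one can take $C=0$ and $r_0=\infty$.*

Since $r\le1/\alpha$, the theorem applies to all connected graphs as soon as $\alpha\ge1/r_0$, and gives
$$m_u\le\epsilon_u\le\Big(1+2C\frac{\sigma_X}{\sigma_\delta}\Big)m_u .$$
The error is multiplicative, which matters because $m_u$ is itself small. We always have $m_u\le1/h+2\sqrt r$ (Appendix A.4), and $m_u$ is much smaller on well-connected graphs. In other words, no attack does appreciably better than linear regression.

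The middle bound in (2) is finer. The loss $1/h$ is forced by the exact average, so $m_u-1/h$ is the price of using finite noise in the Gaussian model. On large networks with small $r$, even this excess is asymptotically independent of the prior. Dense graphs also need little noise per edge: on the complete graph, $r=\bar r=2/(\alpha h)$.

We have not optimized $C$. The following bound loses a constant factor, but it is explicit and applies at every noise level.

**Proposition 1 (Explicit bound).** *Under Assumption 1, take any standardized prior and any $f$ with $\operatorname{var}f(\xi)=1$. Suppose that*
$$\beta=\frac1{4r}\,\mathbb E\Big[(f(\xi)-f(\xi'))^2\big(e^{r(\xi-\xi')^2}-1\big)\Big]$$
*is finite. Then $\epsilon_u(f)\le m_u(\alpha/\beta)$.*

For uniform binary values, $\beta=(e^{4r}-1)/(2r)$, which tends to $2$ as $r\to0$.

**Remark 1 (Realized variance).** For a standardized prior,
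$$\mathbb E\,|\operatorname{var}(X_u\mid Y)-1|\le\big(\operatorname{var}\mathbb E[X_u^2\mid Y]\big)^{1/2}+\epsilon_u .$$
Under Assumption 2(a) and for small $r$, Proposition 1 bounds the right side by $O(\sqrt{m_u})$. When $m_u$ is small, the posterior variance is thus close to the prior variance with high probability.

**Remark 2 (Known values).** Suppose the adversary also knows all values outside a set $U'\subset U^H$ of at least two users. The remaining noise on $U'$ is Gaussian, and its covariance is the Schur complement of $\sigma_\delta^2L^H$ onto $U'$. This matrix is a weighted Laplacian, and the reduction preserves effective resistances (Dörfler and Bullo, 2013). Our proof allows weights, so Theorem 1 applies to the reduced graph whenever $\bar r\le r_0$.

### 4.3 Optimality

The next result shows that the rate in Theorem 1 cannot be improved and that its hypotheses are needed.

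**Proposition 2 (Sharpness).**

1. *Let $\mu_k=\mathbb E\xi^k$, with $\mu_4<\infty$. On a path with $\alpha=h^2$, so that $\sqrt r=1/h$, an endpoint $u$ satisfies*
$$\epsilon_u\ge\Big(1+\frac{\mu_3^2}{19\max\{3,\mu_4\}}\sqrt r\Big)m_u .$$
2. *For uniform binary values on a star with $\alpha=1/(4\log h)$, the center satisfies $\epsilon_u\to1$ and $m_u\to0$ as $h\to\infty$.*
3. *For every nonnegative function $\omega(t)=o(t^2)$, there is a prior with all moments finite and $\mathbb E\,e^{\omega(|X_u|)}<\infty$ such that, for every fixed $\alpha>0$, the ratio $\epsilon_u/m_u$ is unbounded over stars.*

The first part shows that the rate $\sqrt r$ is optimal for every admissible prior with $\mu_3\ne0$. The second shows that many honest neighbors do not suffice to protect discrete data. The third shows that Assumption 2(a) cannot be replaced by a weaker tail condition of the same form.

## 5 General Noise Distributions

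Implementations use discrete and bounded noise. We now let $\mu$ be any symmetric distribution and make no moment assumption on the prior. For independent draws $X_1,X_2$ from the prior and $\delta\sim\mu$, define the *two-user constant*
$$\kappa=\sup_f\frac{\operatorname{var}\mathbb E[f(X_1)-f(X_2)\mid X_1+\delta,\ X_2-\delta]}{\operatorname{var}(f(X_1)-f(X_2))}\in[0,1].$$

**Theorem 2 (Reduction to two users).** *Under Assumption 1, for every nonconstant prior, every symmetric $\mu$, every $f$ and every honest user $u$,*
$$\epsilon_u(f)\le m_u\Big(\frac{1-\kappa}{2\kappa}\Big),$$
*where $m_u(\infty)=1/h$. For a Gaussian prior and Gaussian noise, $(1-\kappa)/(2\kappa)=\alpha$, and equality holds when $f$ is the identity. In general, $\kappa$ is at most the supremum, over $x,x'$ in the support of the prior, of the total variation distance between $x+\delta$ and $x'+\delta$.*

Among all models with a given two-user constant in $(0,1)$, the Gaussian model therefore leaks the most on every graph. As an example, take values in $\{0,\dots,B\}$ and noise uniform on $\{-N,\dots,N\}$, with $2N\ge B$. Then $\kappa\le B/(2N+1)$, so
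$$\epsilon_u(f)\le m_u\Big(\frac{2N+1-B}{2B}\Big)$$
for all priors on this set and all $f$.

## 6 Conclusion

We showed that the Laplacian resolvent governs the privacy of exact averaging for a broad class of priors, and we found the optimal rate at which it becomes exact. Like the theorem they extend, our results concern i.i.d. priors and a single execution. Correlated values and repeated executions on the same data remain to be studied.

# SUPPLEMENTARY MATERIAL

## Appendix A. Proof of Theorem 1

The lower bound is Baseline 2. For the upper bound, we show that a statistic correlated with one user must be almost equally correlated with her neighbors.

We standardize the prior and allow positive edge weights $w_e$, which equal $\alpha$ in GOPA. For an edge $e=(i,j)$, let $b_e=\mathbf e_i-\mathbf e_j$. Let $\Lambda=\sum_ew_eb_eb_e^\top$ and $r_e=b_e^\top\Lambda^+b_e$. Then $Y=X+\Lambda^{1/2}Z$, where $Z$ is a standard Gaussian vector in $\mathbf 1^\perp$, independent of $X$. Put
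$$\theta_e=(\Lambda^+)^{1/2}b_e/\sqrt{r_e},\qquad p_e=w_er_e .$$
The $\theta_e$ are unit vectors, and
$$\sum_ep_e\theta_e\theta_e^\top=I\quad\text{on }\mathbf 1^\perp.\tag{3}$$
In particular $p_e\le1$.

Normalize $f$ so that $\mathbb Ef(\xi)=0$ and $\mathbb Ef(\xi)^2=1$. For a statistic $g$ with $\mathbb Eg(Y)=0$ and $\mathbb Eg(Y)^2=1$, let $a_v=\mathbb E[g(Y)f(X_v)]$. Then $\epsilon_u(f)=\sup_ga_u^2$. By density, we may take $g$ to be a constant plus a smooth compactly supported function. By Cauchy–Schwarz, for any $B>0$,
$$|a|^2+a^\top\Lambda a/B\le1\quad\Longrightarrow\quad a_u^2\le\mathbf e_u^\top(I+\Lambda/B)^{-1}\mathbf e_u.\tag{4}$$
We will establish the left side with $B$ close to $1$.

### A.1 Gaussian Estimates

Let $g_x(z)=g(x+\Lambda^{1/2}z)$, $F(x)=\mathbb Eg_x(Z)$ and $V(x)=\operatorname{var}g_x(Z)$. Then
$$\mathbb EF(X)^2+\mathbb EV(X)=1.\tag{5}$$
Let $H_k$ be the orthonormal Hermite polynomials, and set $c_{e,k}(x)=\mathbb E[g_x(Z)H_k(\theta_e^\top Z)]$. Shifting $x$ by $tb_e$ amounts to shifting $Z$ by $t\sqrt{r_e}\,\theta_e$. The Gaussian change of measure and the identity $e^{sz-s^2/2}=\sum_ks^kH_k(z)/\sqrt{k!}$ give, for all real $t$,
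$$F(x+tb_e)-F(x)=\sum_{k\ge1}\frac{(t\sqrt{r_e})^k}{\sqrt{k!}}\,c_{e,k}(x).\tag{6}$$

**Lemma 1.** *For every $x$, $\sum_ep_e\sum_{k\ge1}c_{e,k}(x)^2\le V(x)$.*

*Proof.* For unit vectors $\theta,\theta'$, we have $\mathbb E[H_k(\theta^\top Z)H_l(\theta'^\top Z)]=\mathbf 1_{k=l}(\theta^\top\theta')^k$. So the centered variables $\sqrt{p_e}H_k(\theta_e^\top Z)$ are orthogonal for different $k$. For fixed $k$, their Gram matrix is the entrywise product $P\circ\Gamma^{\circ(k-1)}$, where $\Gamma_{ee'}=\theta_e^\top\theta_{e'}$ and $P_{ee'}=\sqrt{p_ep_{e'}}\,\Gamma_{ee'}$.

By (3), $P$ is an orthogonal projection. Since $\Gamma\succeq0$ has unit diagonal, the Schur product theorem gives
$$I-P\circ\Gamma^{\circ(k-1)}=(I-P)\circ\Gamma^{\circ(k-1)}\succeq0 .$$
A family whose Gram matrix is at most $I$ satisfies Bessel's inequality, which we apply to $g_x(Z)-F(x)$. ∎

Let $Y'=X+\Lambda^{1/2}Z/\sqrt2$ be the view with half the noise variance. The next lemma expresses the coefficients $c_{e,1}$ through statistics of $Y'$.

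**Lemma 2.** *There are bounded functions $\psi_e$ such that $\mathbb E[\psi_e(Y')\mid X]=c_{e,1}(X)$ and $\sum_ep_e\mathbb E\psi_e(Y')^2\le\mathbb EV(X)$.*

*Proof.* Let $Z'$ be an independent copy of $Z$. Define
$$\Psi(y)=\mathbb E\big[\Lambda^{1/2}\nabla g(y+\Lambda^{1/2}Z'/\sqrt2)\big],\qquad\psi_e=\theta_e^\top\Psi .$$
Given $X=x$, we have $\Psi(Y')=\mathbb E[\nabla g_x((Z+Z')/\sqrt2)\mid Z]$. Its mean is $\mathbb E\nabla g_x(Z)=\mathbb E[Zg_x(Z)]$, which proves the first claim.

Let $g_{x,k}$ be the Hermite component of $g_x$ of degree $k$. Its gradient has pure degree $k-1$ and squared norm $k\|g_{x,k}\|^2$. The conditional expectation above multiplies components of degree $k-1$ by $2^{-(k-1)/2}$. Using (3),
$$\sum_ep_e\,\mathbb E[\psi_e(Y')^2\mid X=x]=\sum_{k\ge1}k\,2^{1-k}\|g_{x,k}\|^2\le V(x).\qquad∎$$

We next show that $Y'$ reveals little about any pair of users.

**Lemma 3.** *Suppose $i\ne j$ belong to a set of $2N$ users whose pairwise resistances are at most $\rho$. Let $\varphi(\xi,\xi')$ be centered, and let $K=\mathbb E[\varphi^2(2+\xi^2+\xi'^2)]$. Then*
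$$\operatorname{var}\mathbb E[\varphi(X_i,X_j)\mid Y']\le K(1/N+8\rho).$$

*Proof.* Take a bounded $q$ with $\mathbb Eq(Y')^2=1$. Let $Q(x)$ and $S(x)$ be the conditional means of $q(Y')$ and $q(Y')^2$ given $X=x$.

If $d=x-x'\in\mathbf 1^\perp$, the two conditional laws of $Y'$ are Gaussian on the same hyperplane. Their densities $p,p'$ satisfy
$$\int(\sqrt p-\sqrt{p'})^2=2\big(1-e^{-d^\top\Lambda^+d/4}\big)\le d^\top\Lambda^+d/2 .$$
Writing $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and applying Cauchy–Schwarz gives
$$(Q(x)-Q(x'))^2\le d^\top\Lambda^+d\;\big(S(x)+S(x')\big).\tag{7}$$

Split the set into $N$ disjoint pairs, one of which is $(i,j)$. The corresponding copies of $\varphi$ are orthogonal, so some pair $(i',j')$ satisfies
$$\big(\mathbb E[Q(X)\varphi(X_{i'},X_{j'})]\big)^2\le\mathbb E\varphi^2/N\le K/(2N).$$
If this pair is $(i,j)$, the required bound holds for $q$. Otherwise, let $X^*$ be $X$ with coordinates $i,i'$ exchanged and coordinates $j,j'$ exchanged. It has the same law as $X$, and $d=X-X^*$ satisfies
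$$d^\top\Lambda^+d\le2\rho\big[(X_i-X_{i'})^2+(X_j-X_{j'})^2\big].$$
By (7), Cauchy–Schwarz and $\mathbb ES(X)=1$,
$$\big(\mathbb E[\varphi(X_i,X_j)(Q(X)-Q(X^*))]\big)^2\le4\rho K .$$
Finally, $\mathbb E[\varphi(X_i,X_j)Q(X^*)]=\mathbb E[\varphi(X_{i'},X_{j'})Q(X)]$. Hence $(\mathbb E[q(Y')\varphi(X_i,X_j)])^2\le K/N+8\rho K$, and we take the supremum over $q$. ∎

### A.2 Transfer Identities

For $\Phi:\mathbb R^2\to\mathbb R$, let
$$\nabla_t\Phi(x,x')=\frac{\Phi(x+t,x'-t)-\Phi(x,x')}{t},\qquad\nabla_0=\partial_1-\partial_2 .$$
A *transfer identity* for $f$ is a relation
$$\mathbb E[(f(\xi)-f(\xi'))\Phi]=\sum_s\mathbb E[\varphi_s\nabla_{T_s}\Phi]+\mathbb E[\zeta\Phi],\tag{8}$$
valid for all smooth bounded $\Phi$ with bounded gradient. The sum is finite, and $\varphi_s,T_s,\zeta$ are functions of $(\xi,\xi')$. We require that $\varphi_s$ and $\zeta$ be square integrable and that $\mathbb E[\zeta\mid\xi]=\mathbb E[\zeta\mid\xi']=0$.

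Write $\varphi=\sum_s\varphi_s$ and $\varphi^{(k)}=\sum_s\varphi_sT_s^{k-1}$. Taking $\Phi=N\tanh(x/N)$ and letting $N\to\infty$ gives $\mathbb E\varphi=\mathbb E[\xi f(\xi)]$. Thus $|\mathbb E\varphi|\le1$.

**Lemma 4.** *Choose a transfer identity for each edge $e=(i,j)$, and set*
$$\beta_e=\sum_{k\ge2}\frac{r_e^{k-1}}{k!}\mathbb E(\varphi^{(k)})^2+w_e\mathbb E\zeta^2,\qquad\gamma_e=\operatorname{var}\mathbb E[\varphi(X_i,X_j)\mid Y'].$$
*If $\eta=2\max_e(\beta_e+\gamma_e)$ is finite, then $\epsilon_u(f)\le\mathbf e_u^\top\big(I+\Lambda/(1+\eta)\big)^{-1}\mathbf e_u$.*

*Proof.* Let $z_e=\mathbb E[F(X)\zeta(X_i,X_j)]/\|\zeta\|$, with $z_e=0$ if $\zeta=0$. The variables $f(X_v)$ and $\zeta(X_i,X_j)$, over all users and edges, are pairwise orthogonal. Hence $|a|^2+\sum_ez_e^2\le\mathbb EF(X)^2$. Define
$$B_e=p_e\Big[(\mathbb Ec_{e,1})^2+\tfrac12\operatorname{var}\psi_e(Y')+\tfrac12\sum_{k\ge2}\mathbb Ec_{e,k}^2\Big],$$
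where the $c_{e,k}$ are evaluated at $X$. Averaging the inequalities of Lemmas 1 and 2, and using $(\mathbb Ec_{e,1})^2\le\mathbb Ec_{e,1}^2$, gives $\sum_eB_e\le\mathbb EV(X)$. By (5),
$$\sum_e(B_e+z_e^2)\le1-|a|^2.\tag{9}$$

Apply (8) to $F$ as a function of $(x_i,x_j)$, with the other coordinates fixed, and then average over those coordinates. By (6) and Lemma 2,
$$\sqrt{w_e}\,(a_i-a_j)=\sqrt{p_e}\Big[\mathbb E\varphi\;\mathbb Ec_{e,1}+\operatorname{cov}(\varphi,\psi_e(Y'))+\sum_{k\ge2}\frac{r_e^{(k-1)/2}}{\sqrt{k!}}\mathbb E[\varphi^{(k)}c_{e,k}]\Big]+\sqrt{w_e}\,\|\zeta\|z_e .$$
The sum and the expectation can be exchanged by Cauchy–Schwarz, Lemma 1 and $\beta_e<\infty$. The squared covariance is at most $\gamma_e\operatorname{var}\psi_e(Y')$. Another application of Cauchy–Schwarz yields
$$w_e(a_i-a_j)^2\le(1+2\gamma_e+2\beta_e)(B_e+z_e^2).$$
Summing over edges and using (9) gives $a^\top\Lambda a\le(1+\eta)(1-|a|^2)$. We conclude by (4). ∎

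### A.3 Construction of the Identities

For a Gaussian prior and $f(x)=x$, integration by parts gives (8) with $\varphi=1$, $T=0$ and $\zeta=0$. Then $\eta=0$ for every $r$, which proves the last claim of the theorem.

In the other cases, we construct identities such that, for $r\le r_0$,
$$\beta_e\le C_1r_e,\qquad\mathbb E[\varphi^2(1+\xi^2+\xi'^2)]\le C_1.\tag{10}$$
Here and below, constants depend only on the prior. Let $D=\xi-\xi'$. If $A(\xi,\xi')$ is antisymmetric, exchanging $\xi$ and $\xi'$ shows that
$$\mathbb E[A\Phi]=\mathbb E\big[\tfrac12AD\;\nabla_{-D}\Phi\big].\tag{11}$$
We also use the inequality $\sum_{k\ge2}y^{k-1}/k!\le ye^y/2$ for $y\ge0$.

**Case (a).** Apply (11) with $A=f(\xi)-f(\xi')$, so that $\varphi=AD/2$, $T=-D$ and $\zeta=0$. Then
$$\beta_e\le\tfrac12r_e\,\mathbb E[\varphi^2D^2e^{r_eD^2}].$$
With $r_0=\min\{1,c/4\}$, we have $r_eD^2\le c(\xi^2+\xi'^2)/2$. This gives (10) for $f(x)=x$. If the prior has bounded support, then $D$ is bounded and $\mathbb EA^2=2$, so (10) holds uniformly in $f$.

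**Case (b).** Let $f(x)=x$ and $r_0=1/4$. Set $\varphi_1=\tau(\xi)(\tau(\xi')+\ell\xi')$ and $T_1=\ell$. We claim that
$$\mathbb E[\varphi_1\nabla_\ell\Phi]=\mathbb E[(\xi\tau(\xi')-\xi'\tau(\xi))\Phi].\tag{12}$$
For $\ell=0$, apply (1) in each variable. For $\ell>0$, (1) reads $\mathbb E[\tau(\xi)\Phi(\xi+\ell)]=\mathbb E[(\tau(\xi)+\ell\xi)\Phi(\xi)]$. Using this in each variable gives
$$\mathbb E[\varphi_1\Phi(\xi+\ell,\xi'-\ell)]=\mathbb E[(\tau(\xi)+\ell\xi)\,\tau(\xi')\,\Phi(\xi,\xi')],$$
and (12) follows.

The test functions $N\tanh(x/N)$ in (1) show that $s=\tau-1$ is centered. We have
$$\xi-\xi'=\big(\xi\tau(\xi')-\xi'\tau(\xi)\big)+A,\qquad A=\xi's(\xi)-\xi s(\xi').$$
We handle $A$ by truncation at $t=r_e^{-1/2}\ge2$. For a centered function $\chi$, let
$$\chi_t(x)=\mathbf 1_{|x|\le t}\Big(\chi(x)-\mathbb E\big[\chi(\xi)\,\big|\,|\xi|\le t\big]\Big).$$
This function is centered. Since $\Pr(|\xi|>t)\le1/4$ and $\mathbb E[\chi\mathbf 1_{|\xi|\le t}]=-\mathbb E[\chi\mathbf 1_{|\xi|>t}]$, Cauchy–Schwarz gives
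$$|\chi_t|\le|\chi|+\|\chi\|,\qquad\|\chi-\chi_t\|^2\le2\,\mathbb E[\chi^2\mathbf 1_{|\xi|>t}]\le2t^{-4}\,\mathbb E[\chi^2\xi^4].\tag{13}$$

Let $A_t=f_t(\xi')s_t(\xi)-f_t(\xi)s_t(\xi')$, and put $\varphi_2=A_tD/2$, $T_2=-D$ and $\zeta=A-A_t$. Both conditional means of $\zeta$ vanish, because all its factors are centered. By (11) and (12), we obtain a transfer identity.

It remains to check (10). By (13), $\mathbb E\zeta^2=O(t^{-4})=O(r_e^2)$. Since $w_e\le1/r_e$, this gives $w_e\mathbb E\zeta^2=O(r_e)$. By Assumption 2(b) and (13), the quantities
$$\mathbb E[\varphi_1^2(1+\xi^2)(1+\xi'^2)]\quad\text{and}\quad\mathbb E[A_t^2(1+\xi^4)(1+\xi'^4)]$$
are bounded uniformly in $t$. This proves the second part of (10) and bounds $\mathbb E[\varphi_2^2D^2]$. Finally, $r_eD^2\le4$ wherever $\varphi_2\ne0$. The series in $\beta_e$ is therefore at most
$$r_e\big(\ell^2e^{\ell^2/4}\,\mathbb E\varphi_1^2+e^4\,\mathbb E[\varphi_2^2D^2]\big)=O(r_e).$$

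### A.4 End of the Proof

We apply Lemma 3 to $\varphi-\mathbb E\varphi$, whose constant $K$ is bounded by (10). There are two choices of the set.

- Take $N=\lfloor h/2\rfloor$ and $\rho=\bar r$.
- Take $N=\min\{\lfloor h/2\rfloor,\lceil r^{-1/2}\rceil\}$ and grow the edge into a connected set of $2N$ users. The triangle inequality allows $\rho=2Nr\le4\sqrt r$.

Together they give $\gamma_e=O(1/h+\min\{\sqrt r,\bar r\})$. Since $r_e\le\min\{\sqrt r,\bar r\}$, we obtain $\eta\le C(1/h+\min\{\sqrt r,\bar r\})$.

The kernel of $\Lambda$ contributes $1/h$ to each diagonal entry of the resolvent. Every other eigenvalue $\lambda$ satisfies $(1+\lambda/(1+\eta))^{-1}\le(1+\eta)/(1+\lambda)$. Lemma 4 thus gives
$$\epsilon_u(f)-m_u\le\eta\,(m_u-1/h),$$
which is the first upper bound in (2).

For the second, convexity of $d\mapsto d^\top\Lambda^+d$ gives $m_u-1/h\le\Lambda^+_{uu}\le\bar r\le hr$. Since $m_u\ge1/h$,
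$$\frac1h\Big(m_u-\frac1h\Big)\le\min\Big\{\frac1h,hr\Big\}\,m_u\le\sqrt r\,m_u .$$
This completes the proof of Theorem 1. ∎

We also justify the bound $m_u\le1/h+2\sqrt r$ quoted in Section 4.2. Take a connected set of $N=\min\{h,\lceil r^{-1/2}\rceil\}$ users containing $u$. For any vector $a$, some $v$ in this set has $a_v^2\le|a|^2/N$, and $(a_u-a_v)^2\le(N-1)r\,a^\top\Lambda a$. Hence $a_u^2\le(1/N+(N-1)r)\,a^\top(I+\Lambda)a$. Now take $a=(I+\Lambda)^{-1}\mathbf e_u$.

## Appendix B. Proof of Proposition 1

We keep the notation of Appendix A. Apply (11) with $A=f(\xi)-f(\xi')$, and expand by (6). With $\varphi=AD/2$ and $D$ evaluated at $(X_i,X_j)$,
$$\sqrt{w_e}\,(a_i-a_j)=\sqrt{p_e}\sum_{k\ge1}\frac{r_e^{(k-1)/2}}{\sqrt{k!}}\,\mathbb E[\varphi\,(-D)^{k-1}c_{e,k}].$$
Since $r_e\le r$, we have $\sum_{k\ge1}r_e^{k-1}\mathbb E[\varphi^2D^{2k-2}]/k!\le\beta$. Cauchy–Schwarz, Lemma 1 and (5) give
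$$a^\top\Lambda a\le\beta\,\mathbb EV(X)\le\beta(1-|a|^2).$$
The result follows from (4). ∎

## Appendix C. Proof of Proposition 2

**Part 1.** Standardize the prior and let $M=(I+\alpha L^H)^{-1}$. The residual $R=X_u-(MY)_u$ is uncorrelated with $Y$. Hence, for any square-integrable statistic $q$ of $Y$,
$$\epsilon_u-m_u=\mathbb E\big[\mathbb E[R\mid Y]^2\big]\ge(\mathbb E[Rq])^2/\mathbb Eq^2 .$$
Take $q=(\mathbf 1^\top Y)(d^\top Y)$ with $d=M\mathbf e_u-\mathbf 1/h$. In $\mathbb E[Rq]$, only the third moments of the private values contribute, so
$$\mathbb E[Rq]=\mu_3\,(\mathbf e_u-M\mathbf e_u)^\top d=\mu_3\,(M-M^2)_{uu}.$$
The two factors of $q$ have variances $h$ and $m_u-1/h$. Each is a sum of independent centered variables, so its kurtosis is at most $\nu=\max\{3,\mu_4\}$. By Cauchy–Schwarz, $\mathbb Eq^2\le\nu h(m_u-1/h)$.

On the path, $\lambda_2=4\sin^2(\pi/2h)$, so $4\le\alpha\lambda_2\le\pi^2$. The lower bound gives $(M-M^2)_{uu}\ge\frac45(m_u-1/h)$. The corresponding unit eigenvector has squared endpoint entry $\frac2h\cos^2(\pi/2h)\ge1/h$. Thus $m_u-1/h\ge1/(11h)$, which implies $m_u-1/h\ge m_u/12$. Altogether,
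$$\epsilon_u-m_u\ge\frac{16\mu_3^2}{25\nu h}\Big(m_u-\frac1h\Big)\ge\frac{\mu_3^2}{19\nu}\cdot\frac{m_u}{h}.$$

**Part 2.** At the center of a star, $m_u=(1+\alpha)/(1+\alpha h)$, which tends to $0$ here. Take the values to be $\pm1$. For each leaf $v$, the sign of $Y_v$ differs from $X_v$ with probability at most $e^{-1/(2\alpha)}=h^{-2}$. Subtracting these signs from $\mathbf 1^\top Y$ recovers $X_u$ with probability at least $1-1/h$. Clipping this estimate to $[-1,1]$ gives $\epsilon_u\ge1-4/h$.

**Part 3.** For $j\ge1$, put mass $p_j=e^{-\omega(t_j)-t_j}$ at $t_j=\pi^j$, and put the remaining mass at $0$. The moment conditions hold. Since $\pi$ is transcendental, the sum of the values determines the number $N_j$ of users holding $t_j$.

Consider a star with $h=\lceil1/p_j\rceil$ users and center $u$. Let $\mathcal E$ be the event that exactly $N_j-1$ leaves satisfy $|Y_v-t_j|\le t_j/4$. This event is determined by $Y$. All other atoms are more than $t_j/2$ away from $t_j$, so $\mathcal E$ coincides with $\{X_u=t_j\}$ unless some noise term exceeds $t_j/4$ in absolute value. That exception has probability at most
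$$2h\,e^{-t_j^2/(32\sigma_\delta^2)}=o(p_j^2),$$
because $\log(1/p_j)=o(t_j^2)$.

By Cauchy–Schwarz, the exception changes $\operatorname{cov}(X_u,\mathbf 1_{\mathcal E})$ by $o(p_j)$. So $\operatorname{cov}(X_u,\mathbf 1_{\mathcal E})\sim p_jt_j$ and $\operatorname{var}\mathbf 1_{\mathcal E}\sim p_j$ as $j\to\infty$. It follows that $\epsilon_u\ge(1-o(1))\,p_jt_j^2/\sigma_X^2$, whereas $m_u\le(1+1/\alpha)p_j$. The ratio diverges. ∎

## Appendix D. Proof of Theorem 2

We prove the bound with $\kappa$ replaced by any number in $(0,1]$ that is at least $\kappa$. The case $\kappa=0$ then follows by a limit. Let $\alpha^*=(1-\kappa)/(2\kappa)$.

**Two users.** Let $q$ be a centered square-integrable function of $(X_1+\delta,X_2-\delta)$. Let $q_1(X_1)$ and $q_2(X_2)$ be its conditional means given $X_1$ and $X_2$.

The map $(X_1,X_2,\delta)\mapsto(X_2,X_1,-\delta)$ preserves the law and exchanges the two observations. It splits $q$ into orthogonal symmetric and antisymmetric parts $q^+$ and $q^-$. Both conditional means of $q^+$ are given by the function $(q_1+q_2)/2$, so $\|q^+\|^2\ge\frac12\|q_1+q_2\|^2$. With $d=(q_1-q_2)/2$, the definition of $\kappa$ gives
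$$2\|d\|^2=\mathbb E[q^-(d(X_1)-d(X_2))]\le\sqrt{2\kappa}\,\|d\|\,\|q^-\| .$$
Thus $\|q^-\|^2\ge\|q_1-q_2\|^2/(2\kappa)$. Adding the two bounds,
$$\|q\|^2-\|q_1\|^2-\|q_2\|^2\ge\alpha^*\|q_1-q_2\|^2.\tag{14}$$

**General graphs.** Let $g(Y)$ be centered with unit variance. Write $g=\sum_Sg_S$ for its Hoeffding decomposition, where $S$ ranges over subsets of the independent variables $(X_v)$ and $(\delta_e)$. The components are orthogonal, and conditioning on a set of variables keeps exactly the components indexed by its subsets. Let $g_v(X_v)=\mathbb E[g\mid X_v]$.

For $e=(i,j)$, the variable $q=\mathbb E[g\mid X_i,X_j,\delta_e]$ is a function of $(X_i+\delta_e,X_j-\delta_e)$. For this $q$, the left side of (14) is the sum of $\|g_S\|^2$ over those $S\subseteq\{X_i,X_j,\delta_e\}$ that contain $\delta_e$ or equal $\{X_i,X_j\}$. These families of subsets are disjoint for distinct edges, and none contains a singleton $\{X_v\}$. Therefore
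$$1\ge\sum_v\|g_v\|^2+\alpha^*\sum_{(i,j)\in E^H}\|g_i-g_j\|^2 .$$
For centered $f$ of unit variance, the numbers $a_v=\mathbb E[g_v(X_v)f(X_v)]$ then satisfy $a^\top(I+\alpha^*L^H)a\le1$. As in (4), $\epsilon_u(f)\le m_u(\alpha^*)$.

**The Gaussian case.** Given $X_1+X_2$, the variable $f(X_1)-f(X_2)$ is a centered function of $X_1-X_2$. The remaining observation $X_1-X_2+2\delta$ has squared correlation $1/(1+2\alpha)$ with $X_1-X_2$. By the Hermite expansion, the maximal correlation of a Gaussian pair is the absolute value of its correlation, and linear functions attain it. So $\kappa=1/(1+2\alpha)$ and $\alpha^*=\alpha$. Equality for the identity follows from Baseline 2.

**The bound on $\kappa$.** Reveal the unordered pair $\{X_1,X_2\}=\{x,x'\}$, which can only increase the numerator defining $\kappa$. For $x\ne x'$, the two orders are equally likely. Let $p,p'$ be the densities of $x+\delta$ and $x'+\delta$ with respect to a common measure. The posterior mean of $f(X_1)-f(X_2)$ is $(f(x)-f(x'))(p-p')/(p+p')$, evaluated at the first observation. Its second moment is
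$$(f(x)-f(x'))^2\cdot\frac12\int\frac{(p-p')^2}{p+p'}\le(f(x)-f(x'))^2\cdot\frac12\int|p-p'| .$$
Averaging over the pair proves the claim. ∎
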